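\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\renyi}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the concavity of\\ generalized entropy powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bukal's theorem that Sharma-Mittal entropy powers are concave along smooth, positive and rapidly decaying solutions of the associated diffusion equation, defined for all positive times. The entropy production is written in two ways and each expression is differentiated once. The only term that is laborious to evaluate occurs in both results and cancels. The Shannon and R\'enyi entropy powers are covered by the same calculation. Two moment estimates settle the parameters that the earlier arguments leave out, by showing that no such solutions exist there.
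\end{abstract}

\begin{IEEEkeywords}
entropy power, R\'enyi entropy, Sharma-Mittal entropy, concavity, nonlinear diffusion
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{hannon} \cite{Sha48} assigned to a random vector $X$ in $\R^d$ with density $u$ the entropy power
\begin{equation*}
 \N(X)=\exp\Big(\frac2d\,\mathcal H(X)\Big)\,,\qquad \mathcal H(X)=-\int u\log u\,.
\end{equation*}
All integrals in this note are over $\R^d$, with respect to the Lebesgue measure. Costa \cite{Cos85} discovered that $\N$ is a concave function of time when $u$ evolves by the heat equation. Shorter proofs were found by Dembo \cite{Dem89}, from the Blachman-Stam inequality, and by Villani \cite{Vil00}, from the dissipation formula for the Fisher information.

Savar\'e and Toscani \cite{SaTo14} carried Villani's method over to the equation $\partial_tu=\Delta u^p$ and the R\'enyi entropy
\begin{equation*}
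 \renyi_p(X)=\frac1{1-p}\log\int u^p\,,\qquad p>0\,,\ p\ne1\,,
\end{equation*}
with $\renyi_1=\mathcal H$. Bukal \cite{Buk22} then introduced the two-parameter family of \emph{Sharma-Mittal entropy powers}
\begin{equation*}
 \N_{p,q}(X)=\exp\big(\sigma_q\renyi_p(X)\big)\,,\qquad \sigma_q=\frac2d+q-1\,,
\end{equation*}
and studied it along the formal $L^2$-Wasserstein gradient flow of the negative Sharma-Mittal entropy \cite{ShMi75}, which is
\begin{equation}\label{eq:flow}
 \partial_tu=\Big(\int u^p\Big)^{\frac{p-q}{1-p}}\Delta u^p\qquad\text{in }\R^d\times(0,+\infty)\,.
\end{equation}
The coefficient in \eqref{eq:flow} equals $\exp((p-q)\renyi_p)$, and this defines it also for $p=1$. The choice $q=p$ gives the setting of Savar\'e and Toscani, and $p=q=1$ that of Costa.

Both \cite{SaTo14} and \cite{Buk22} work with rapidly decaying solutions. They do not define the term, and use it as a licence to differentiate integrals and to integrate by parts. We keep this convention, but separate the licence from the literal meaning of the words.

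\begin{definition}
A smooth, strictly positive solution $u$ of \eqref{eq:flow} with unit mass is \emph{rapidly decaying} if:
\begin{itemize}
\item[(D1)] its R\'enyi entropy and second moment are finite, and in computing their time derivatives one may differentiate under the integral sign and integrate by parts without boundary terms;
\item[(D2)] for every $k\geq0$, the quantity $\sup_x|x|^ku(x,t)$ is locally bounded in $t>0$.
\end{itemize}
\end{definition}

The purpose of this note is a simpler proof of the following result, which is \cite[Theorem 1]{Buk22} with a last sentence added.

\begin{theorem}\label{tm:main}
Let $p>\max(0,1-2/d)$ and $q>0$. If the densities $u(\cdot,t)$ of $(X_t)_{t>0}$ form a smooth, strictly positive and rapidly decaying solution of \eqref{eq:flow}, then
\begin{equation*}
 \frac{\dd^2}{\dd t^2}\N_{p,q}(X_t)\le0\,,\qquad t>0\,.
\end{equation*}
For $p\ge1-1/d$, condition (D2) can be omitted.
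\end{theorem}

\noindent Three comments relate our proof to earlier work.

The first concerns what is saved. The proof in \cite{Buk22} quotes the dissipation formula for the generalized Fisher information from \cite{SaTo14}, and most of the work lies in that formula. It is obtained by deriving an evolution equation for the pressure $\frac p{p-1}u^{p-1}$, inserting it into the derivative of the Fisher information, and integrating the resulting terms by parts until Bochner's formula applies; see \cite[Appendix B]{SaTo14} or \cite[Theorem 3.1]{LiLi20}. A change of time reduces \eqref{eq:flow} to the case $q=p$, but leaves this computation in place. We avoid it. The entropy production is both the mean divergence of a velocity field and a multiple of its kinetic energy. Differentiating the two expressions gives two linear equations, from which the term containing the time derivative of the velocity is eliminated without ever being computed.

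The second concerns the origin of the ideas. The description of a diffusion by its velocity field is that of Otto \cite{Ott01}, and the rules in Section \ref{sec:aux} are classical in fluid mechanics; see \cite{Has13} for a related link between nonlinear diffusion and viscous flow. The elimination imitates the identity $(F\circ x)''=2\nabla^2F(x',x')$ for a gradient flow $x'=\nabla F(x)$, which is behind the formal calculus of \cite{Ott01,OtVi00}, although we need neither geodesics nor a Wasserstein Hessian. For the heat equation, the combination that we take corresponds to the integrand $2\Delta f-|\nabla f|^2$ of Perelman and Ni \cite{Per02,Ni04}. The resulting identity \eqref{eq:main} is known for $q=p$; see \cite{Vil00}, \cite{DoTo16} and \cite[Theorem 5.2]{LiLi20}. Our contribution is its derivation.

The third concerns the parameters. The arguments in \cite{SaTo14,Buk22} need $p\ge1-1/d$, and the one in \cite{Buk22} also needs $\sigma_q\ge0$, although the statements do not impose these conditions. We show that the hypotheses of Theorem \ref{tm:main} imply both. For the remaining parameters the theorem therefore holds because there is no solution of the required kind. One cannot simply drop (D2) when $p<1-1/d$: the Appendix, which is not used in the proof, gives a counterexample with algebraic tails.

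Section \ref{sec:aux} introduces the velocity field, and Section \ref{sec:proof} contains the proof of Theorem \ref{tm:main}.

\section{The diffusion equation and its velocity field}\label{sec:aux}

In this section and the next, $u$ is a smooth, strictly positive solution of \eqref{eq:flow} with unit mass that satisfies (D1). Put
\begin{equation*}
 R(t)=\renyi_p(X_t)\,,\qquad \rho=\frac{u^p}{\int u^p}\,,\qquad \av f=\int\rho f\,,\qquad \Var f=\av{f^2}-\av f^2\ge0\,.
\end{equation*}
Equation \eqref{eq:flow} reads $\partial_tu=e^{(1-q)R}\Delta\rho$, that is,
\begin{equation}\label{eq:cont}
 \partial_tu+\diver(uv)=0\,,\qquad\text{where}\quad uv=-e^{(1-q)R}\,\nabla\rho\,.
\end{equation}
At each time the velocity $v$ is a constant multiple of $u^{p-2}\nabla u$. It is thus a gradient, and its Jacobian matrix $Dv$ is symmetric. We write
\begin{equation*}
 \theta=\diver v\,,\qquad \dot f=\partial_tf+v\cdot\nabla f\,,
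\end{equation*}
so that \eqref{eq:cont} says $\dot u=-\theta u$. For the functions $f$ and vector fields $w$ used below we have
\begin{align}
 \frac{\dd}{\dd t}\int uf&=\int u\dot f\,,\label{eq:transport}\\
 \av{\diver w}&=e^{(q-1)R}\int u\,v\cdot w\,,\label{eq:parts}\\
 \diver\dot v&=\dot\theta+\sum_{i,j}\partial_iv_j\,\partial_jv_i=\dot\theta+|Dv|^2\,,\label{eq:product}
\end{align}
where $|\cdot|$ is the Hilbert-Schmidt norm. Indeed, \eqref{eq:transport} and \eqref{eq:parts} are the two equations in \eqref{eq:cont}, tested against $f$ and $w$. Formula \eqref{eq:product}, which plays the role of Bochner's formula, is the product rule applied to $\dot v=\partial_tv+(v\cdot\nabla)v$.

\section{Proof of Theorem \ref{tm:main}}\label{sec:proof}

The concavity comes from the following identity, in which $I$ is the identity matrix.

\begin{proposition}\label{prop:main}
For all $t>0$,
\begin{equation}\label{eq:main}
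 R''+\sigma_q(R')^2=-2\Big\langle\Big|Dv-\frac\theta dI\Big|^2\Big\rangle-2\Big(p-1+\frac1d\Big)\Var\theta\,.
\end{equation}
\end{proposition}

\begin{proof}
Since $\dot u=-\theta u$, rule \eqref{eq:transport} with $f=u^{p-1}g$ gives
\begin{equation}\label{eq:up}
 \frac{\dd}{\dd t}\int u^pg=\int u^p\big(\dot g+(1-p)\theta g\big)\,.
\end{equation}
The choice $g=1$ yields $R'=\av\theta$; if $p=1$, take $f=-\log u$ in \eqref{eq:transport} instead. By \eqref{eq:parts} with $w=v$, we thus have two expressions for the entropy production:
\begin{equation}\label{eq:two}
 R'=\av\theta=e^{(q-1)R}\int u|v|^2\,.
\end{equation}
Differentiate the first by \eqref{eq:up} and the quotient rule:
\begin{equation}\label{eq:first}
 R''=\av{\dot\theta}+(1-p)\Var\theta\,.
\end{equation}
Differentiate the second by \eqref{eq:transport}, and then apply \eqref{eq:parts} with $w=\dot v$, followed by \eqref{eq:product}:
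\begin{equation}\label{eq:second}
 R''-(q-1)(R')^2=2e^{(q-1)R}\int u\,v\cdot\dot v=2\av{\dot\theta}+2\av{|Dv|^2}\,.
\end{equation}
Subtracting \eqref{eq:second} from twice \eqref{eq:first} removes $\av{\dot\theta}$ and leaves
\begin{equation*}
 R''+(q-1)(R')^2=2(1-p)\Var\theta-2\av{|Dv|^2}\,.
\end{equation*}
This is \eqref{eq:main}, because $|Dv|^2=|Dv-\frac\theta dI|^2+\theta^2/d$ and $\av{\theta^2}=\Var\theta+(R')^2$.
\end{proof}

\noindent Since
\begin{equation*}
 \frac{\dd^2}{\dd t^2}\N_{p,q}(X_t)=\sigma_q\,e^{\sigma_qR}\big(R''+\sigma_q(R')^2\big)\,,
\end{equation*}
Theorem \ref{tm:main} follows, without (D2), whenever $\sigma_q\ge0$ and $p\ge1-1/d$. This is the range reached by the earlier arguments. The next proposition excludes all other cases and so completes the proof.

\begin{proposition}\label{prop:range}
Necessarily $\sigma_q\ge0$. If $u$ also satisfies (D2), then $p\ge1$.
\end{proposition}

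\begin{proof}
Let $M_k=\int|x|^ku$. Testing the equation against $|x|^k$ gives
\begin{equation}\label{eq:moments}
 M_k'=k(k+d-2)\,e^{(1-q)R}\av{|x|^{k-2}}\,.
\end{equation}
This is justified for $k=2$ by (D1), and for every even $k\geq2$ by (D2) and a cutoff.

Suppose that $\sigma_q<0$, so that $q<1$. By \eqref{eq:parts} with $w=x$, the Cauchy-Schwarz inequality and \eqref{eq:two}, we have $d^2\le R'e^{(q-1)R}M_2$. Hence
\begin{equation*}
 \big(e^{(q-1)R}M_2\big)'=2d+(q-1)R'e^{(q-1)R}M_2\le d^2\sigma_q<0\,,
\end{equation*}
which is impossible for a positive function on $(0,+\infty)$.

Suppose now that $p<1$ and that (D2) holds. For $1\le t\le2$ the function $|x|^3u^{1-p}$ is bounded, so $e^{(1-q)R}\rho\ge c|x|^3u$ for some $c>0$. By \eqref{eq:moments} and Jensen's inequality $M_{k+1}\ge M_k^{1+1/k}$, we get $(M_k^{-1/k})'\le-c(k+d-2)$ on $[1,2]$. Integration gives
\begin{equation*}
 c(k+d-2)\le M_k(1)^{-1/k}\le M_2(1)^{-1/2}\,,
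\end{equation*}
which fails for large even $k$.
\end{proof}

The Cauchy-Schwarz step above is the Cram\'er-Rao type inequality used in \cite[Section 2]{Tos14}. The second assertion is a weak form of the well-known fact that fast diffusion creates algebraic tails \cite{HePi85}.

\section{Conclusion}

The concavity of $\N_{p,q}$ along rapidly decaying solutions of \eqref{eq:flow} follows from differentiating the two expressions in \eqref{eq:two} and taking a linear combination. No pressure equation, change of time or previously known dissipation formula is involved. Table \ref{tab} shows how the range of Theorem \ref{tm:main} is covered.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
 parameters & decay assumed & result\\ \hline
 $\sigma_q\ge0$, $p\ge1-1/d$ & (D1) & concavity, by Proposition \ref{prop:main} (earlier proofs in \cite{SaTo14,Buk22})\\ \hline
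 $\sigma_q<0$ & (D1) & no solution on $(0,+\infty)$, by Proposition \ref{prop:range}\\ \hline
 $p<1-1/d$ & (D1), (D2) & no solution, by Proposition \ref{prop:range}\\ \hline
\end{tabular}
\medskip
\caption{The cases of Theorem \ref{tm:main}}
\label{tab}
\end{table}

\appendix[Algebraic tails below the exponent $1-1/d$]

We use the following standard facts about $\partial_tu=\Delta u^p$ for $d\geq3$ and $1-2/d<p<1$ \cite{HePi85,Vaz06}. A bounded, continuous, positive and integrable initial datum generates a solution that is continuous for $t\geq0$, is smooth and positive for $t>0$, and conserves mass. Ordered data give ordered solutions. With $a=1/(1-p)$, there is a Barenblatt solution of any given mass,
\begin{equation*}
 B_t(x)=t^{-1/\sigma_p}\big(c_1+c_2\,t^{-2/(d\sigma_p)}|x|^2\big)^{-a}\,,\qquad c_1,c_2>0\,.
\end{equation*}

\begin{proposition}
Let $d\ge3$ and $d/(d+2)<p=q<1-1/d$. Then \eqref{eq:flow} has a smooth, strictly positive solution with unit mass that satisfies (D1) and along which $\N_{p,p}$ is not concave.
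\end{proposition}

\begin{proof}
The assumptions give $2ap=2a-2>d$ and $\gamma:=(1-p)/\sigma_p>1$. Let $B_t$ have mass $1/2$. Then $\int B_t^p=bt^\gamma$ with $0<b<\infty$, while $\N_{p,p}=(\int u^p)^{1/\gamma}$. For $z\in\R^d$ let $u$ be the solution with datum $B_1+B_2(\cdot-z)$, and put $\delta(x)=\min(|x|,|x-z|)$. We claim that
\begin{equation}\label{eq:sandwich}
 h:=\max\big(B_{1+t},B_{2+t}(\cdot-z)\big)\le u\le C(1+t)^a\delta^{-2a}\,,
\end{equation}
with $C$ independent of $z$. The lower bound holds because the data are ordered. For the upper bound, note that $\phi(y)=(1-|y|^2)^{-2a}$ satisfies $\Delta\phi^p\le K\phi$ in the unit ball, for some $K=K(d,p)$. Fix $x$ with $r=\delta(x)/2>0$. If $aA\ge K$, then
\begin{equation*}
 \big(A(1+t)r^{-2}\big)^a\,\phi\big((y-x)/r\big)
\end{equation*}
is a supersolution in the ball $|y-x|<r$ that is infinite on its boundary. On this ball the datum is at most $C'r^{-2a}$, with $C'$ independent of $x$ and $z$. Taking also $A^a\ge C'$, we obtain \eqref{eq:sandwich} from the maximum principle.

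Fix $t$ and let $|z|\to\infty$. By dominated convergence, the minimum of the two profiles in \eqref{eq:sandwich} and its $p$-th power tend to zero in $L^1$. Therefore $\int(u-h)\to0$ and $\int h^p\to b(1+t)^\gamma+b(2+t)^\gamma$. For any $L>0$, use $u^p-h^p\le(u-h)^p$ and H\"older's inequality on $\{\delta\le L\}$, and \eqref{eq:sandwich} on its complement. This gives
\begin{equation*}
 0\le\int(u^p-h^p)\le C_tL^{d(1-p)}\Big(\int(u-h)\Big)^p+C_tL^{d-2ap}\,,
\end{equation*}
with $C_t$ independent of $z$ and $L$. Letting $|z|\to\infty$ and then $L\to\infty$, we find
\begin{equation*}
 \N_{p,p}(X_t)\longrightarrow b^{1/\gamma}\big((1+t)^\gamma+(2+t)^\gamma\big)^{1/\gamma}\,.
\end{equation*}
As $\gamma>1$, the limit is strictly convex in $t$ by Minkowski's inequality. Hence $2\N_{p,p}(X_2)<\N_{p,p}(X_1)+\N_{p,p}(X_3)$ for large $|z|$.

It remains to check (D1) for such a fixed $z$. The functions $\lambda^{2a}u(\lambda x,t)$ solve the same equation. By \eqref{eq:sandwich} they lie between two positive constants on $1/2\le|x|\le2$, uniformly for large $\lambda$ and locally uniformly in $t$. Interior parabolic estimates give $\partial_t^j\nabla^ku=O(|x|^{-2a-k})$, so $v,\dot v=O(|x|)$ and $Dv,\dot\theta=O(1)$ at infinity. In the proof of Proposition \ref{prop:main}, and in \eqref{eq:moments} with $k=2$, all integrands are then $O(|x|^{-2ap})$ and all boundary terms on $|x|=L$ are $O(L^{d-2ap})$, locally uniformly in $t>0$. Since $2ap>d$, condition (D1) holds.
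\end{proof}

\end{document}
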